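# HIGH DIMENSIONAL CENSORED QUANTILE REGRESSION WITHOUT ERROR AMPLIFICATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Martingale based censored quantile regression (CQR) fits the quantile levels one after another, so every fit inherits the errors of its predecessors. Known high dimensional error bounds let these errors compound, and they hold only on a fixed interval of levels with essentially no censoring below it. We introduce a damped and reweighted recursion in which inherited errors contract relative to the noise. The estimator is a sequence of $L_1$-penalized linear programs. Simultaneously over $\tau$, its error is of order $w(\tau)\sqrt{s\log(ep/s)/n_\tau}$, provided $s\log(ep/s)\ge\log n$. Here $w(\tau)$ is the local scale of the response and $n_\tau$ is $\tau$ times the expected number at risk. For sub-exponential designs, the bound extends into both tails until $n_\tau$ is a constant multiple of $s\log(ep/s)$. Censoring may occur at every level, and all constants are polynomial in the regularity parameters. A minimax lower bound shows that the rate is optimal level by level.

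*Key words and phrases.* Censored quantile regression, effective sample size, intermediate quantiles, minimax rate, sparsity.

## 1. Introduction

Survival studies often record many more covariates than subjects, and the covariates associated with very early failure need not be those associated with very long survival. Sparse quantile regression is a natural way to study such questions. Without censoring, the $L_1$-penalized estimator attains the rate $\sqrt{s\log(p\vee n)/n}$ at central quantile levels [Belloni and Chernozhukov (2011)]. Here $n$ is the sample size, $p$ the dimension and $s$ the sparsity.

Under conditionally independent censoring, the standard methods are those of Portnoy (2003) and Peng and Huang (2008). Both are recursive in the quantile level. Zheng, Peng and He (2018) added a Lasso penalty to the second method. Their Theorem 4.1 bounds the uniform error on a fixed interval $[\tau_0,\tau_U]$ by a multiple of

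$$\exp(C_2s\tau_U)\sqrt{s\log(p\vee n)/n}.$$

The constant $C_2$ grows like $\bar f/\{(1-\tau_U)\underline g\}$, where $\bar f$ bounds the density of the observed response from above and $\underline g$ bounds its uncensored part from below.

The strongest later result that we know of is due to He, Pan, Tan and Zhou (2022). By smoothing the estimating equations, they obtained the rate $\sqrt{s\log p/n}$ when $n\gtrsim s^3\log p$. Fei, Zheng, Hong and Li (2023) studied inference, and Huang, Ma, Zhang and Zheng (2026) studied streaming data.

These analyses keep the interval of levels fixed and require that there be little or no censoring below it. The accumulation of error also remains exponential in the regularity parameters. Even without a penalty, Theorem 3.1 of He et al. (2022) carries the factor $\{(1-\tau_0)/(1-\tau_U)\}^{C_0\bar f/\underline g}$. Such bounds do not describe the accuracy of estimation when the risk set becomes small.

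Results near the ends of the distribution are available in simpler settings. Gill (1983) treated the Kaplan–Meier estimator on the whole line, and Huang (2010) avoided conditions at level zero in fixed dimension. Uncensored tail quantile regression was studied by Chernozhukov (2005) and, in high dimensions with heavy tails, by Tang, Wang and Li (2024).

In this paper, we change the recursion so that errors do not compound. Let $R(\tau)$ be the probability of being at risk at the $\tau$th conditional quantile, and put $n_\tau=n\tau R(\tau)$. Theorem 4.1 shows that

$$\|\hat\beta(\tau)-\beta_0(\tau)\|_2\lesssim w(\tau)\sqrt{\frac{s\log(ep/s)\vee\log n}{n_\tau}}\qquad\text{simultaneously in }\tau .$$

This goes beyond the results above in three ways.

1. The range of levels may expand to $(0,1)$, and censoring may occur at every level. For sub-exponential designs, $n_\tau$ need only exceed a constant multiple of the numerator.
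2. The dependence on the level and on the at-risk probability is minimax optimal, as is the dependence on $(n,p,s)$ when $s\log(ep/s)\ge\log n$ (Theorem 4.2).
3. No exponential factor remains. On a fixed interval, the constants are polynomial in $\bar f$, $1/\underline g$ and the design parameters. Up to the logarithmic factor, the required sample size falls from $s^3$ to $s^2$ under fourth moments, and to $s$ for sub-exponential designs (Corollary 4.1).

The method has two ingredients. Old martingale residuals are discounted exponentially, a familiar device in recursive estimation. Subjects are also weighted by the reciprocal spacing of their fitted quantiles. Density estimates and weights of this kind go back to Hendricks and Koenker (1992) and Koenker and Zhao (1994); see Lee, Sit and Xu (2023) for efficient estimation under censoring. Our contribution is to show that the two devices together make the penalized recursion dissipate a suitable energy. The stochastic terms are handled by Maurey's empirical method [Pisier (1981)].

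Section 2 describes the model, Section 3 defines the estimator, and Section 4 states the results. All proofs are in the Appendices.

## 2. Preliminaries

### 2.1. Censored quantile regression

Let $T$ be a survival time, $C$ a censoring time and $Z=(1,\tilde Z^T)^T\in\mathbb R^p$ a covariate vector. We assume that $T$ and $C$ are independent given $Z$. The data are $n$ independent copies of $(Y,\Delta,Z)$, where $Y=\log(T\wedge C)$ and $\Delta=1\{T\le C\}$. The model states that the $\tau$th quantile of $\log T$ given $Z=z$ is

$$q_\tau(z)=z^T\beta_0(\tau),\qquad \tau\in[\tau_0,\tau_U]\subset(0,1).\tag{1}$$

The distribution and both endpoints may depend on $n$.

Write $N(y)=\Delta1\{Y\le y\}$ and $H(\tau)=-\log(1-\tau)$. Given $Z$, the increments of $N(q_\tau(Z))$ have the same mean as those of $\int^\tau1\{Y>q_v(Z)\}\,dH(v)$. Peng and Huang (2008) evaluate this compensator at the earlier estimates and then solve for the next one.

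### 2.2. Local scale and effective sample size

Define

$$S_\tau(z)=\Pr\{Y>q_\tau(z)\mid Z=z\},\qquad R(\tau)=E\,S_\tau(Z),\qquad n_\tau=n\tau R(\tau).$$

To interpret $n_\tau$, consider the problem without covariates. Let $\phi$ be the density of $\log T$ at its $\tau$th quantile. Greenwood's formula gives the Kaplan–Meier quantile the asymptotic variance

$$\frac{(1-\tau)^2}{n\phi^2}\int_0^\tau\frac{dH(v)}{R(v)}\le\frac{w(\tau)^2}{n_\tau},\qquad w(\tau)=\frac{\tau(1-\tau)}{\phi}.$$

The inequality holds because $R(v)/(1-v)$ is nonincreasing. Our aim is to attain this variance, multiplied only by the usual complexity of a sparse vector.

Here $w$ is the derivative of the quantile with respect to $u=\operatorname{logit}\tau$. We work on the logit scale throughout. Note that $dH/du=\tau$.

## 3. Proposed method

The damped estimator, which we call D-HDCQR, uses a starting level $\tau_0$, a logarithmic factor $\ell$, and tuning constants $M,\gamma,A$. Set

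$$m=\lceil\sqrt n\,\rceil,\qquad h=\frac1{\gamma m},\qquad u_k=\operatorname{logit}\tau_k=\operatorname{logit}\tau_0+kh,$$

for all $k\ge0$ with $\tau_k\le\tau_U$. At step $k$, let $\hat\beta_k$ be any minimizer of

$$Q_k(\beta)=\frac1n\sum_{i=1}^nW_k(Z_i)\big\{\Delta_i(Z_i^T\beta-Y_i)_+-c_{ik}Z_i^T\beta\big\}+\lambda_k\|\beta\|_1,\qquad \lambda_k=A\sqrt{\frac{\tau_k\hat R_k\ell}{n}}.\tag{2}$$

We set $\hat\beta(\tau)=\hat\beta_k$, where $\tau_k$ is the largest grid point not exceeding $\tau$.

The compensators are $c_{ik}=\tau_k$ for $k\le m$. For $k\ge m$, they are updated by

$$c_{i,k+1}=c_{ik}+\frac{N_i(Z_i^T\hat\beta_k)-c_{ik}}{m}+\{H(\tau_{k+1})-H(\tau_k)\}1\{Y_i>Z_i^T\hat\beta_k\}.\tag{3}$$

For $k<m$, take $W_k\equiv1$ and $\hat R_k=1$. For $k\ge m$, let $\hat R_k$ be the fraction of subjects with $Y_i>Z_i^T\hat\beta_{k-1}$, and let $\bar Z_k$ be their mean covariate vector. Then put

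$$W_k(z)=\chi\Big(\frac{z^TD_k}{\bar Z_k^TD_k}\Big),\qquad D_k=\hat\beta_{k-1}-\hat\beta_{k-m},\qquad \chi(x)=\frac1{(x\vee M^{-1})\wedge M}.\tag{4}$$

If a step is undefined, the remaining estimates are set to zero. This does not happen on the event in Theorem 4.1.

With unit weights and without the middle term of (3), the objective (2) is that of Zheng, Peng and He (2018), apart from normalization, initialization, grid and penalty level. The middle term discounts old residuals over a window of logit length $1/\gamma$. It leaves the target of the estimating equation unchanged, since martingale residuals have conditional mean zero. Each step is a linear program, and under the conditions below there are $O(\gamma\sqrt n\log n)$ steps.

## 4. Theoretical studies

### 4.1. Notation and regularity conditions

Let $\Sigma=E(ZZ^T)$ and $\|v\|_\Sigma^2=v^T\Sigma v$. Define

$$\|v\|_*=\|v\|_\Sigma\vee\big(\|v\|_1/\sqrt s\big).$$

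We write $E_\tau\varphi=E\{S_\tau(Z)\varphi(Z)\}/R(\tau)$ for expectation among the subjects at risk. Let $f(\cdot|z)$ be the conditional density of $Y$, and let $g(\cdot|z)$ be the density of $G(y|z)=\Pr(Y\le y,\Delta=1\mid Z=z)$.

Fix $K\ge2$, $\kappa\ge1$, an integer $1\le s\le p$, and $\ell$ such that

$$s\ell\ge s\log(ep/s)\vee\log n.\tag{5}$$

The following conditions are imposed for every $\tau\in[\tau_0,\tau_U]$ and every $z$ in a set of probability one.

**(C1)** (*Covariates*) $\|z\|_\infty\le1$.

**(C2)** (*Conditional densities*) $S_\tau(z)>0$. There is a scale $w=w(\tau)>0$ such that, with $q=q_\tau(z)$ and $S=S_\tau(z)$,

$$wf(q|z)\le KS,\qquad K^{-1}\tau S\le wg(q|z)\le K\tau S,$$

and for all real $x$,

$$w|f(q+wx|z)-f(q|z)|\le KS|x|e^{K|x|},\qquad w|g(q+wx|z)-g(q|z)|\le K\tau S|x|e^{K|x|}.$$

**(C3)** (*Sparsity*) $\|\beta_0(\tau)\|_0\le s$.

**(C4)** (*Design among those at risk*) For all $v$, we have $\|v\|_2^2\le K\|v\|_\Sigma^2$ and $\|v\|_\Sigma^2\le KE_\tau(Z^Tv)^2$. If $\|v\|_*\le1$, then

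$$E_\tau\{(Z^Tv)^4e^{|Z^Tv|/\kappa}\}\le K.$$

**(C5)** (*Starting level*) $2\tau_0\le\tau_U\wedge\frac12$ and $\Pr\{\log C\le q_{2\tau_0}(z)\mid Z=z\}\le\sqrt{s\ell/(n\tau_0)}$.

Condition (C2) expresses the usual boundedness and Lipschitz assumptions in the units appropriate to each level. The densities may tend to zero in the tails, and no location–scale structure is assumed. Condition (C3) lets the support change with $\tau$.

In (C4), $\kappa$ is a constant when the covariates of those at risk are uniformly sub-exponential. Under fourth moments alone, (C1) permits $\kappa=\sqrt s$.

Condition (C5) holds if there is no censoring below the level $2\tau_0$. It also permits $\tau_0\asymp s\ell/n$, in which case it only asks that censoring below this vanishing level have probability at most a small constant.

On a fixed interval, our conditions are not literally weaker than those of Zheng, Peng and He (2018). They use local density bounds, and eigenvalue and third moment conditions on a cone. Like He et al. (2022), we constrain the densities globally and take $\Sigma$ to be nonsingular.

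### 4.2. Theoretical properties of D-HDCQR

The analysis is an induction over the grid. Instead of adding up past coefficient errors, we track the conditional bias of the compensator. Proposition A.1 shows that this bias controls the error at the current step. Proposition A.2 shows that the squared bias, divided by the current squared noise level, obeys a contracting recursion. Together they give the main result.

**THEOREM 4.1.** *There is an absolute constant $c_0$ with the following property. Assume* (1), (5) *and* (C1)–(C5). *Let $M\ge8K^2$ and $\gamma\ge M^{c_0}$, and let $A\ge\gamma^{22}$ be an integer. Suppose that*

$$n_\tau\ge A^4\kappa^2s\ell\qquad\text{for all }\tau\in[\tau_0,\tau_U].\tag{6}$$

*Then, with probability at least $1-e^{-As\ell}$, all steps of the procedure are well defined and*

$$\|\hat\beta(\tau)-\beta_0(\tau)\|_2\vee\|\hat\beta(\tau)-\beta_0(\tau)\|_*\le A^2\,w(\tau)\sqrt{\frac{s\ell}{n\tau R(\tau)}}\qquad\text{for all }\tau\in[\tau_0,\tau_U].$$

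The constant $A$ can be taken to be a fixed power of $\lceil K\rceil$. It does not otherwise depend on $n$, $p$, $s$, $\tau_0$, $\tau_U$ or the at-risk probabilities. The next corollary specializes the theorem to the customary setting.

**COROLLARY 4.1.** *Assume* (1), (5), (C1), (C3) *and* (C5). *Let $K_0\ge2$ be such that:*

- *$\tau_0$, $\lambda_{\min}(\Sigma)$ and all the values $g(q_\tau(z)|z)$ are at least $1/K_0$;*
- *$f\le K_0$, and $f(\cdot|z)$ and $g(\cdot|z)$ are $K_0$-Lipschitz;*
- *$E(Z^Tv)^4\le K_0\|v\|_\Sigma^4$ for all $v$.*

*There are an absolute constant $c$ and tuning constants depending only on $K_0$ such that, if $n\ge K_0^cs^2\ell$, then*

$$\sup_{\tau_0\le\tau\le\tau_U}\|\hat\beta(\tau)-\beta_0(\tau)\|_2\le K_0^c\sqrt{s\ell/n}$$

*with probability at least $1-e^{-s\ell}$. If also $Ee^{|Z^Tv|/K_0}\le2$ whenever $\|v\|_\Sigma\le1$, then $n\ge K_0^cs\ell$ suffices.*

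The following example lies outside the earlier high dimensional theory.

**EXAMPLE.** Let $\tilde Z$ be uniform on $\{-1,1\}^{p-1}$. Let

$$\log T=Z^T\beta+\varepsilon,\qquad \log C=Z^T\beta'+\varepsilon'/\omega,$$

where $\varepsilon,\varepsilon'$ are standard logistic and independent of each other and of $Z$. Assume $\omega>0$, $\|\beta\|_0<s$ and $|Z^T(\beta-\beta')|\le1$. Censoring has positive probability below every fixed level, so Assumption 3.1 of Zheng, Peng and He (2018) fails.

Both hazards on the log scale are bounded and Lipschitz. The event hazard and its derivative at $q_\tau(z)+x$ are at most $\tau e^{|x|}$, and $S_\tau(z)\asymp(1-\tau)^{1+\omega}$. Hence (C2) and (C4) hold on all of $(0,1)$, with $w\equiv1$, $\kappa=1$ and $K$ depending only on $\omega$.

The probability in (C5) is $O(\tau_0^\omega)$. Therefore, as $s\ell/n\to0$, Theorem 4.1 gives

$$\|\hat\beta(\tau)-\beta_0(\tau)\|_2\lesssim\sqrt{\frac{s\ell}{n\tau(1-\tau)^{1+\omega}}}$$

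simultaneously for $\tau\gtrsim s\ell/n$ and $1-\tau\gtrsim(s\ell/n)^{1/(1+\omega)}$.

### 4.3. A minimax lower bound

The rate cannot be improved near any regular pair of survival and censoring distributions. This is so even if only one level is of interest and the censoring distribution is known.

**THEOREM 4.2.** *Let $P_0$ satisfy* (C2) *and* (C5), *with $\tilde Z$ uniform on $\{-1,1\}^{p-1}$ and independent of $(T,C)$. Let $2\le s\le p/4$ and $d=s\log(ep/s)$. Let $\tau_*$ satisfy*

$$\operatorname{logit}(2\tau_0)+1\le\operatorname{logit}\tau_*\le\operatorname{logit}\tau_U-1,\qquad n_{\tau_*}\ge d\log(en/n_{\tau_*}).$$

*There are constants $c,K'>0$ depending only on $K$, and a finite family $\mathcal P$ of distributions, with the following properties. Every member satisfies* (1) *and* (C1)–(C5) *with constant $K'$, with $\kappa=1$, and with the same scale $w$ and censoring distribution as $P_0$. Its function $R$ is within a factor $K'$ of that of $P_0$. Moreover,*

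$$\inf_{\tilde\beta}\max_{P\in\mathcal P}P^{\otimes n}\Big\{\|\tilde\beta-\beta_0(\tau_*)\|_2\ge c\,w(\tau_*)\sqrt{d/n_{\tau_*}}\Big\}\ge\frac12,$$

*where the infimum is over all estimators.*

When $d\ge\log n$, this matches Theorem 4.1 with $\ell=\log(ep/s)$. The range of the lower bound is shorter than that of the upper bound by a logarithmic factor in $n_\tau$.

### 4.4. The choice of tuning parameters

The choice $\ell=\log\{e(p\vee n)\}$ satisfies (5) for every $s$. The procedure requires neither $w$ nor a model for censoring. The sparsity enters the tuning only through the admissible range of $\tau_0$. The endpoint $\tau_U$ only determines when the recursion stops, so continuing beyond the range (6) does not affect the estimates within it.

The powers in Theorem 4.1 were chosen to simplify the proof and are far too large to serve as practical recommendations. We do not study numerical performance, second-stage variable selection or weak convergence.

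## APPENDIX A: PROPOSITIONS A.1 AND A.2

We assume the hypotheses of Theorem 4.1. A subscript $k$ refers to the level $\tau_k$. The letter $L$ denotes a quantity $M^c$, where $c$ is an absolute constant that may change between occurrences. We choose $c_0$ so that $\gamma$ exceeds each of the finitely many such quantities used below. Constants in $O(\cdot)$ are absolute.

Put

$$\nu_k=\tau_kR_k,\qquad a_k=A\sqrt{\frac{s\ell}{n\nu_k}},\qquad \rho_k=\gamma^4a_k .$$

By (6) and the definition of $h$,

$$Ah\le An^{-1/2}\le a_k\le\frac1{A\kappa},\qquad\text{and }\nu_ka_k^2\text{ does not depend on }k.\tag{7}$$

Since $\tau_m\le2\tau_0$, Condition (C5) gives $S_k\ge1/4$ for $k\le m$.

The intercept vector $e_1$ has $\|e_1\|_*=1$. Thus (C4) implies, for $\|v\|_*,\|v'\|_*\le1$,

$$E_\tau(U^4e^{U/\kappa})\le3K,\qquad U=1\vee|Z^Tv|\vee|Z^Tv'|.\tag{8}$$

Let $P_n$ be the empirical measure. Let $P$ integrate over a new observation, with all estimates held fixed. Running (3) for this observation defines a function $c_k$ of $(Y,\Delta,Z)$. Write $\langle\varphi,\psi\rangle_k=E_k(\varphi\psi)$, with associated norm $\|\cdot\|_k$. Define

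$$b_\tau(z)=\frac{\tau S_\tau(z)}{w(\tau)g(q_\tau(z)|z)},\qquad r_\tau(z)=\frac{\tau f(q_\tau(z)|z)}{g(q_\tau(z)|z)},$$

and

$$\delta_k=\frac{\hat\beta_k-\beta_0(\tau_k)}{w_k},\qquad \eta_k(z)=\frac{z^T\delta_k}{b_k(z)},\qquad \mu_k(z)=\frac{P(c_k\mid Z=z)-G(q_k(z)|z)}{\tau_kS_k(z)}.$$

The function $\eta_k$ is the linearized error of the fit on the logit scale, and $\mu_k$ is the bias of the compensator in the same units. The energy is

$$V_k=\|\mu_k\|_k^2/a_k^2 .$$

Let $\mathcal E$ be the event in Lemma C.2. Let $\Omega_k$ be the event that all steps $j<k$ are well defined with $\|\delta_j\|_*\le\rho_j$, and that $V_k\le\gamma^3$.

**PROPOSITION A.1.** *On $\mathcal E\cap\Omega_k$, step $k$ is well defined and $\|\delta_k\|_*\le\rho_k$. If $k\ge m$, then also*

$$\langle\eta_k,\eta_k-\mu_k\rangle_k\le L\big\{\gamma^{-1}\|\eta_k\|_k\|\eta_k-\mu_k\|_k+a_k\|\eta_k\|_k+a_k\|\eta_k-\mu_k\|_k+a_k^2\big\}.\tag{9}$$

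Inequality (9) says that the fit acts on the inherited bias almost as a projection does. The weights (4) produce the small factor $\gamma^{-1}$.

**PROPOSITION A.2.** *For $k\le m$, $V_k\le1$. If $k\ge m$ and $\tau_{k+1}\le\tau_U$, then on $\mathcal E\cap\Omega_k$,*

$$V_{k+1}\le(1-h/2)V_k+L\gamma^2h.$$

## APPENDIX B: TECHNICAL PROOFS

The two lemmas used in this section are stated and proved in Appendix C.

**PROOF OF PROPOSITION A.1.**

*Step 1: the penalty and the weights.* For $k<m$, we have $W_k=1$ and $\hat R_k/R_k\in[1,4]$.

Let $k\ge m$ and $\|v\|_*\le1$. Apply Lemma C.2 with $\Phi^2_{k-1}$ and $W=1$, and then Lemma C.1(b) and (8). This gives

$$P_n\big[Z^Tv\,1\{Y>Z^T\hat\beta_{k-1}\}\big]=R_{k-1}\{E_{k-1}(Z^Tv)+O(L\rho_k)\}.$$

Taking $v=e_1$ shows that $\hat R_k/R_k\in[1/2,2]$. For general $v$, it follows that $|\bar Z_k^Tv|\le L$. For every $k$, therefore,

$$\frac{\nu_ka_k}{2\sqrt s}\le\lambda_k\le\frac{2\nu_ka_k}{\sqrt s}.\tag{10}$$

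For $k\ge m$, write $z^TD_k=(m-1)hw_k\{\bar b_k(z)+z^T\theta\}$, where

$$\bar b_k=\frac{q_{k-1}-q_{k-m}}{(m-1)hw_k},\qquad \theta=\frac{w_{k-1}\delta_{k-1}-w_{k-m}\delta_{k-m}}{(m-1)hw_k}.\tag{11}$$

We have $1/(2\gamma)\le(m-1)h\le1/\gamma$. Lemma C.1(a) then gives

$$\bar b_k/b_k=1+O(L/\gamma),\qquad \bar b_k\in[1/(2K),2K],\qquad \|\theta\|_*\le L\gamma\rho_k\le\gamma^6a_k.$$

Average $\bar b_k(Z_i)+Z_i^T\theta$ over the risk set and use $|\bar Z_k^T\theta|\le L\gamma^6a_k\le1/(4K)$. This shows that $\bar Z_k^TD_k>0$ and

$$\alpha:=\frac{(m-1)hw_k}{\bar Z_k^TD_k}\in[1/(4K),4K].$$

Hence $W_k(z)=\chi(\alpha\{\bar b_k(z)+z^T\theta\})$ belongs to the class $\mathcal W_k$ of Lemma C.2. Since $\alpha\bar b_k\in[1/M,M]$ and $\chi$ is $M^2$-Lipschitz,

$$|\alpha W_k(z)b_k(z)-1|\le L/\gamma+L|z^T\theta|.\tag{12}$$

*Step 2: the stochastic error.* Let $\|\delta\|_*\le\rho_k$, and put $\beta=\beta_0(\tau_k)+w_k\delta$ and $\eta(z)=z^T\delta/b_k(z)$. We use the functions defined before Lemma C.2.

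For $k\le m$, we have $N(Z^T\beta)-c_k=\Phi^1_{kk}(Z^T\delta)+\Phi^3_{kk}$. For $k>m$, solving (3) gives

$$\begin{aligned}N(Z^T\beta)-c_k={}&\Phi^1_{kk}(Z^T\delta)+(1-\tfrac1m)^{k-m}\Phi^3_{mk}\\&-\sum_{j=m}^{k-1}(1-\tfrac1m)^{k-1-j}\Big\{\frac{\Phi^1_{jk}(Z^T\delta_j)}m+\frac{H(\tau_{j+1})-H(\tau_j)}{\tau_j}\Phi^2_j(Z^T\delta_j)\Big\}.\end{aligned}$$

Here $\{H(\tau_{j+1})-H(\tau_j)\}/\tau_j\le2h\le1/m$. Because $Lh\le1/(2m)$,

$$(1-\tfrac1m)^ie^{Lih}\le1,\qquad \frac1m\sum_{i\ge0}(1-\tfrac1m)^ie^{L(i+1)h}\le5.$$

Applying Lemma C.2 term by term with $v=\delta/\rho_k$, we obtain

$$\big|(P_n-P)[W_kZ^T\delta\{N(Z^T\beta)-c_k\}]\big|\le L\gamma^{-5}\nu_ka_k\rho_k\le\nu_ka_k^2.\tag{13}$$

*Step 3: the basic inequality.* By Lemma C.1(b) and (8),

$$P[W_kZ^T\delta\{N(Z^T\beta)-c_k\}]=\nu_k\big\{\langle W_kb_k\eta,\eta-\mu_k\rangle_k+O(L\rho_k^3)\big\}.\tag{14}$$

The remainder inside the braces is at most $a_k^2$ in absolute value, by (7).

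By (C3), every $\xi\in\partial\|\beta\|_1$ satisfies $\xi^T\delta\ge\|\delta\|_1-2\sqrt s\|\delta\|_2$. By (C4), $\|\delta\|_2\vee\|\delta\|_\Sigma\le K^2\|\eta\|_k$. The vector

$$\Gamma=P_n[W_kZ\{N(Z^T\beta)-c_k\}]+\lambda_k\xi$$

is a subgradient of $Q_k$ at $\beta$, also in the presence of ties. From (10), (13) and (14),

$$\frac{\Gamma^T\delta}{\nu_k}\ge J(\delta):=\langle W_kb_k\eta,\eta-\mu_k\rangle_k+\frac{a_k\|\delta\|_1}{2\sqrt s}-4K^2a_k\|\eta\|_k-2a_k^2.\tag{15}$$

Since $W_kb_k\in[1/(MK),MK]$, the inequality $J(\delta)\le0$ implies

$$\|\eta\|_k^2+a_k\|\delta\|_1/\sqrt s\le L(\|\mu_k\|_k^2+a_k^2)\le L\gamma^3a_k^2 .$$

It therefore implies $\|\delta\|_*\le L\gamma^3a_k<\rho_k$.

Thus $\Gamma^T\delta>0$ on the sphere $\|\delta\|_*=\rho_k$. By convexity, $Q_k$ increases strictly along each ray beyond this sphere. So minimizers exist, and all of them satisfy $\|\delta_k\|_*\le\rho_k$.

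*Step 4: proof of* (9). For $0<t<1$, any subgradient of $Q_k$ at $\beta_0(\tau_k)+tw_k\delta_k$ has nonpositive inner product with $\delta_k$, because $\hat\beta_k$ is a minimizer. Hence $J(t\delta_k)\le0$, and $J(\delta_k)\le0$ by continuity. Multiplying by $\alpha$ gives

$$\langle\alpha W_kb_k\eta_k,\eta_k-\mu_k\rangle_k\le L(a_k\|\eta_k\|_k+a_k^2).$$

By (12), (8) and (7),

$$\|(\alpha W_kb_k-1)\eta_k\|_k\le L\gamma^{-1}\|\eta_k\|_k+L\gamma^{10}a_k^2\le L\gamma^{-1}\|\eta_k\|_k+a_k.$$

The Cauchy–Schwarz inequality now yields (9). □

**PROOF OF PROPOSITION A.2.** For $k\le m$,

$$0\le\tau_k-G(q_k(z)|z)=\Pr\{\log T\le q_k(z),\,C<T\mid z\}\le\tau_k\sqrt{s\ell/(n\tau_0)}.$$

Since $S_k\ge1/4$ and $\nu_k\le2\tau_0$, it follows that $|\mu_k|\le4\sqrt2\,a_k/A\le a_k$.

Now let $k\ge m$. We omit the subscript $k$ and put $\xi(z)=(z^T\delta)^2e^{K|z^T\delta|}$. By Lemma C.1(a),

$$H(\tau_{k+1})-H(\tau)=h\tau\{1+O(h)\},\qquad G(q_{k+1}|z)-G(q|z)=h\tau S\{1+O(Lh)\}.$$

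Take conditional expectations in (3), and use $1/m=\gamma h$ and Lemma C.1(b). The result is

$$\tau_{k+1}S_{k+1}\mu_{k+1}=\tau S\Big[\mu+h\big\{\gamma(\eta-\mu)-r\eta+O\big(L(\gamma\xi+h+h|\eta|)\big)\big\}\Big].\tag{16}$$

Next, $q_{k+1}-q=hwb\{1+O(Lh)\}$. Lemma C.1(b) therefore gives $S_{k+1}/S=1-hr+O(Lh^2)$, and so

$$\Big(\frac{\tau S}{\tau_{k+1}S_{k+1}}\Big)^{1/2}=1-\frac h2(1-\tau-r)+O(Lh^2).\tag{17}$$

Define $\zeta=\mu_{k+1}\{\tau_{k+1}S_{k+1}/(\tau S)\}^{1/2}$. Then $\nu\|\zeta\|^2=\nu_{k+1}\|\mu_{k+1}\|_{k+1}^2$. Since $\nu_ka_k^2$ is constant in $k$, we have $V_{k+1}=\|\zeta\|^2/a^2$.

The function $\zeta$ is the product of (17) and the square bracket in (16). Thus $\zeta=\mu+h\Xi$, where

$$\Xi=(\gamma-r)(\eta-\mu)-\tfrac12(1-\tau+r)\mu+\epsilon,\qquad |\epsilon|\le L\gamma\{\xi+h(1+|\eta|+|\mu|)\}.$$

By Proposition A.1, (7) and (8), we have $\|\epsilon\|\le L\gamma(\rho^2+h)\le a$ and $\|\Xi\|\le\gamma^6a$. In particular, $h\|\Xi\|^2\le a^2$.

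The contraction comes from the inequality $r\ge\tau$, which gives $1-\tau+r\ge1$ at every level and for every $z$. Put $x=\|\eta-\mu\|$ and $y=\|\mu\|$. Then

$$\|\zeta\|^2\le y^2+2h\big\{\langle\mu,(\gamma-r)(\eta-\mu)\rangle+ay-y^2/2\big\}+ha^2.\tag{18}$$

We use the identity $\langle\mu,\eta-\mu\rangle=\langle\eta,\eta-\mu\rangle-x^2$, together with (9), $r\le K^2$ and $\|\eta\|\le x+y$. They give

$$\langle\mu,(\gamma-r)(\eta-\mu)\rangle+ay\le-\gamma x^2+L(x^2+xy)+L\gamma(ax+ay+a^2).$$

For this value of $L$,

$$Lxy\le\frac{y^2}8+2L^2x^2,\qquad L\gamma ax\le\frac{\gamma x^2}2+\frac{L^2\gamma a^2}2,\qquad L\gamma ay\le\frac{y^2}8+2L^2\gamma^2a^2 .$$

The total coefficient of $x^2$ is $-\gamma/2+L+2L^2\le0$. After enlarging $L$, the right-hand side is at most $y^2/4+L\gamma^2a^2$. Substitution in (18) gives $\|\zeta\|^2\le(1-h/2)y^2+L\gamma^2ha^2$. □

**PROOF OF THEOREM 4.1.** We work on $\mathcal E$. The event $\Omega_0$ holds by Proposition A.2. Since $(1-h/2)\gamma^3+L\gamma^2h\le\gamma^3$, the two propositions show that $\Omega_k$ implies $\Omega_{k+1}$. Hence $\|\delta_k\|_*\le\rho_k$ at every grid point.

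Let $\tau_k$ be the largest grid point not exceeding $\tau$. Lemma C.1(a) gives $|q_\tau-q_k|\le Lhw_k$. The vector $\beta_0(\tau)-\beta_0(\tau_k)$ is $2s$-sparse, so by (C4) its $\|\cdot\|_*$ norm is at most $Lhw_k$. Also $w_k\le Lw(\tau)$ and $n_\tau\le2n\nu_k$. Therefore

$$\|\hat\beta(\tau)-\beta_0(\tau)\|_*\le w_k(\rho_k+Lh)\le L\gamma^4A\,w(\tau)\sqrt{s\ell/n_\tau}.$$

The theorem follows because $\|\cdot\|_2\le\sqrt K\|\cdot\|_*$ and $\sqrt KL\gamma^4\le A$. □

**PROOF OF COROLLARY 4.1.** We have

$$S_\tau(z)\ge\int_0^\infty(K_0^{-1}-K_0t)_+\,dt=\frac1{2K_0^3}.$$

So (C2) holds with $w\equiv1$ and $K$ a fixed power of $K_0$.

The covariate law among those at risk has a density between $1/(2K_0^3)$ and $2K_0^3$ with respect to the law of $Z$. If $\|v\|_*\le1$, then $|Z^Tv|\le\sqrt s$. Thus (C4) holds with $\kappa=\sqrt s$. Under the additional exponential moment assumption, it holds with $\kappa=2K_0$. In both cases $K$ is a fixed power of $K_0$.

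Finally, $n_\tau\ge n/(2K_0^4)$. Apply Theorem 4.1. □

**PROOF OF THEOREM 4.2.** In this proof, constants in $O(\cdot)$ and $\asymp$ depend only on $K$. Let $u_*=\operatorname{logit}\tau_*$, $w_*=w(\tau_*)$, $n_*=n_{\tau_*}$ and $I=[u_*-1,u_*+1]$. Let $\pi$ be the logistic distribution function, and let $q(u)$ be the $\pi(u)$th quantile of $\log T$ under $P_0$.

*Step 1: a local perturbation.* Put $\varphi(x)=(1-x^2)_+^3$ and

$$q^t(u)=q(u)+tw_*\varphi(u-u_*).$$

By Lemma C.1(a), $q'\asymp w_*$ on $I$ and $\log q'$ is Lipschitz there. Hence there is $t_0>0$, depending only on $K$, such that $q^t$ is nondecreasing for $|t|\le t_0$. Moreover, $q^t=q\circ\psi$, where $\psi$ is the identity outside $I$, $\psi'$ is $O(1)$-Lipschitz, and

$$|\psi(u)-u|+|\psi'(u)-1|=O(|t|).$$

Give $\log T$ the quantiles $q^t$, and keep the law of $C$. The likelihood ratio of $(Y,\Delta)$ with respect to $P_0$ is $\varrho_\Delta(Y)$, where, at $y=q^t(u)$ with $u\in I$,

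$$\varrho_1(y)=\frac{\pi'(u)}{\pi'(\psi(u))\psi'(u)}=1+O(|t|),\qquad \varrho_0(y)=\frac{1-\pi(u)}{1-\pi(\psi(u))}=1+O(\tau_*|t|).$$

Both functions equal one outside $q(I)$ and are $O(1/w_*)$-Lipschitz. After decreasing $t_0$, they lie in $[1/2,2]$.

By Lemma C.1(a),

$$P_0\{Y\in q(I)\}=O(R(\tau_*)),\qquad P_0\{Y\in q(I),\Delta=1\}=O(\tau_*R(\tau_*)).$$

The $\chi^2$ divergence from $P_0$, and hence the Kullback–Leibler divergence, is therefore $O(t^2n_*/n)$.

We next check (C2). The new densities are $\varrho_1g$ and $\varrho_0f+(\varrho_1-\varrho_0)g$. The new quantile at $u$ is $y_0=q(\psi(u))$, and the values of $\tau$, $w$ and $S$ at $u$ and $\psi(u)$ are comparable. Furthermore,

$$|\varrho_i(y_0+wx)-\varrho_i(y_0)|=O(|x|),\qquad i=0,1.$$

If $u$ is within distance one of $I$, this holds because $w\asymp w_*$. Otherwise the difference is bounded, and it vanishes for $|x|$ below a positive constant. Condition (C2) for $P_0$ at $\psi(u)$ now gives (C2) for the new law at $u$, with a larger constant.

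*Step 2: the family.* We use Lemma 4.10 of Massart (2007). It states that if $p'\ge4s'$, there is a set of vectors in $\{0,1\}^{p'}$, each with $s'$ ones, whose pairwise Hamming distances exceed $s'/2$ and whose log-cardinality is at least $0.233\,s'\log(p'/s')$.

Take $p'=p-1$ and $s'=s-1$. Rescale the vectors to have Euclidean norm $\varepsilon$, where $\varepsilon^2=c_1d/n_*$ and $c_1$ is a small constant. The resulting set $\Theta$ satisfies $\log|\Theta|\ge d/20$, and the points of $\Theta\cup\{0\}$ are at least $\varepsilon/\sqrt2$ apart.

Under $P_\theta$, let $\tilde Z$ be uniform on the points $z$ of the cube with $|z^T\theta|\le t_0$. Given $\tilde Z$, use the perturbation with $t=\tilde Z^T\theta$. Then (1) holds with the $s$-sparse coefficient vector

$$\beta_0(\pi(u))=\big(q(u),\,w_*\varphi(u-u_*)\theta^T\big)^T .$$

Let $\iota$ be the fraction of the cube that was removed, and put $B=t_0^2/(2c_1)\ge2$. Hoeffding's inequality and $n_*/d\ge\log(en/n_*)\ge1$ give

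$$\iota\le2e^{-Bn_*/d}\le2e^{2-B}e^{-2n_*/d}\le2e^{2-B}\frac d{n_*}\cdot\frac{n_*}n=2e^{2-B}\frac dn .$$

On the full cube, $E(Z^Tv)^4\le3\|v\|_2^4$, so the removed points contribute at most $\sqrt{3\iota}\,\|v\|_2^2$ to $E(Z^Tv)^2$. For small $c_1$, the design under $P_\theta$ is thus sub-Gaussian with $\Sigma\asymp I_p$. Since $S_\tau(z)$ is comparable to the original $R(\tau)$, Condition (C4) holds with $\kappa=1$. Conditions (C1), (C3) and (C5) are immediate.

*Step 3: testing.* By the chain rule,

$$\mathrm{KL}(P_\theta^{\otimes n},P_0^{\otimes n})\le-n\log(1-\iota)+O(n_*\varepsilon^2)\le\{4e^{2-B}+O(c_1)\}d .$$

For small $c_1$, this is at most $\alpha\log|\Theta|$ with $\alpha=10^{-3}$.

Theorem 2.5 of Tsybakov (2009) applies when $|\Theta|\ge2$ and the divergences satisfy such a bound with $\alpha<1/8$. It states that every estimator errs by at least half the minimal separation, under one of the laws, with probability at least

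$$\frac{\sqrt{|\Theta|}}{1+\sqrt{|\Theta|}}\Big(1-2\alpha-\sqrt{\frac{2\alpha}{\log|\Theta|}}\Big).$$

This is at least $1/2$. The separation at level $\tau_*$ is at least $w_*\varepsilon/\sqrt2$, which proves the theorem. □

## APPENDIX C: LEMMAS

**LEMMA C.1.** *Assume* (1) *and* (C2). *Let $u=\operatorname{logit}\tau$, and suppress the arguments $\tau$ and $z$.*

(a) *We have $1/K\le b\le K$, $\tau\le r\le K^2$, and*

$$\partial_uq=wb,\qquad \partial_u\log S=-r,\qquad \partial_uG(q|z)=\tau S.$$

*The function $\log(wb)$ is $2K^3$-Lipschitz in $u$. Consequently, $w(\tau)/w(\tau')\le K^2e^{2K^3|u-u'|}$, and $e^{-(u_k-u_j)}\le\nu_j/\nu_k\le e^{K^2(u_k-u_j)}$ for $j\le k$.*

(b) *For every real $x$,*

$$|G(q+wx|z)-G(q|z)-\tau Sx/b|\le K\tau Sx^2e^{K|x|},$$

$$|\Pr(Y>q+wx\mid z)-S(1-rx/b)|\le KSx^2e^{K|x|}.$$

(c) *For every real $x$, $wf(q+wx|z)\le KSe^{(K+1)|x|}$ and $wg(q+wx|z)\le K\tau Se^{(K+1)|x|}$.*

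**PROOF.** The bounds on $b$ and $r$ follow from (C2) and $g\le f$.

Under conditionally independent censoring, the cumulative hazard of $\log T$ equals $\int_{-\infty}^yg(t|z)/\Pr(Y>t\mid z)\,dt$ wherever $\Pr(Y>y\mid z)>0$ [Fleming and Harrington (1991)]. At $y=q$, this function takes the value $H(\tau)$ and has the positive derivative $g(q|z)/S$. Inverting it gives $\partial_uq=\tau S/g(q|z)=wb$. The other two derivatives follow by the chain rule.

By (C2), the pointwise Lipschitz constant of $u\mapsto\log g(q_\tau|z)$ is everywhere at most $K^2b\le K^3$. Hence $\log(wb)=\log\tau+\log S-\log g(q|z)$ has Lipschitz constant at most $1+K^2+K^3\le2K^3$. The bound on $\nu_j/\nu_k$ follows from $\partial_u\log(\tau S)=1-\tau-r\in[-K^2,1]$.

Part (b) follows by integrating the last two inequalities of (C2). Part (c) follows from $1+|x|e^{K|x|}\le e^{(K+1)|x|}$. □

For $j\le k$ and real $x$, define the following functions of one observation:

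$$\Phi^1_{jk}(x)=N(q_j(Z)+w_jx)-N(q_k(Z)),\qquad \Phi^2_j(x)=\tau_j1\{Y>q_j(Z)+w_jx\}.$$

For $j\le m\wedge k$, define also $\Phi^3_{jk}=N(q_k(Z))-\tau_j$, which does not depend on $x$.

Let $\mathcal W_k$ consist of the constant function 1 and, when $k\ge m$, the functions

$$z\mapsto\chi(\alpha\{\bar b_k(z)+z^T\theta\}),\qquad \alpha\in[1/M,M],\quad\|\theta\|_*\le\gamma^6a_k.$$

Here $\bar b_k$ is the nonrandom function in (11).

**LEMMA C.2.** *Under the hypotheses of Theorem 4.1, there is an event $\mathcal E$ of probability at least $1-e^{-As\ell}$ on which*

$$\big|(P_n-P)[W(Z)\,Z^Tv\,\Phi(Z^T\delta)]\big|\le Le^{L(u_k-u_j)}\gamma^{-5}\nu_ka_k$$

*for all $j\le k$, all $W\in\mathcal W_k$, all $\|v\|_*\le1$ and $\|\delta\|_*\le\rho_j$, and each of the functions $\Phi$ just defined.*

**PROOF.** We bracket each function by a mixture of members of a finite class.

*Step 1: local mass.* Put $X=\{Y-q_j(Z)\}/w_j$ and $\vartheta=4Ke^{u_k-u_j}\tau_j$. In each case $|\Phi|\le1$, and

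$$\Phi(x)=\omega1\{X\le x\}+\Phi_0,$$

where $\Phi_0$ does not depend on $x$, and $\omega$ equals $\Delta$, $-\tau_j$ or $0$, respectively. We claim that

$$E\{|\Phi(x)|\mid Z\}\le\vartheta S_je^{2K|x|},\qquad E\{|\omega|;X\in dx\mid Z\}\le\vartheta S_je^{2K|x|}\,dx.\tag{19}$$

For $\Phi^1$ and $\Phi^2$, this follows from Lemma C.1(c) and

$$G(q_k|z)-G(q_j|z)=\int_{u_j}^{u_k}\tau S_\tau\,du\le e^{u_k-u_j}\tau_jS_j.$$

For $\Phi^3$, use $E(|\Phi^3_{jk}|\mid Z)\le\tau_k+\tau_j$ and $S_j\ge1/4$.

*Step 2: Maurey's approximation.* Suppose that $\|v\|_1\le\rho\sqrt s$. Then $v$ is the mean of a distribution on $\{0,\pm\rho\sqrt s\,e_1,\dots,\pm\rho\sqrt s\,e_p\}$. Let $\tilde v$ be the average of $As$ independent draws from it.

By Hoeffding's lemma, for $\|z\|_\infty\le1$ the variable $z^T(\tilde v-v)$ is centered and sub-Gaussian with variance proxy $\rho^2/A$. The vector $\tilde v$ lies in a set that depends on $\rho$ but not on $v$. The cardinality of this set is at most

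$$\binom{2p+As}{As}\le(2ep/s)^{As}\le e^{2As\ell}.$$

Apply this construction independently to $v$, $\delta$ and $\theta$, with radii $1$, $\rho_j$ and $\gamma^6a_k$. Round $\log\alpha$ toward zero to a multiple of $1/n$. Let $\tilde W$ be the resulting weight, with $\tilde W=1$ if $W=1$. Write $\tilde E$ for expectation over the auxiliary draws.

The map $\log\alpha\mapsto\chi(\alpha x)$ is $M$-Lipschitz for every $x$. Therefore, for every $z$,

$$\tilde E|\tilde W(z)-W(z)|\le\sigma':=M^3\gamma^6a_k/\sqrt A+M/n\le L\gamma^{-5}a_k\le1.$$

*Step 3: bracketing.* Put $\sigma=\rho_j/\sqrt A$ and $\Psi(y)=|\omega|e^{-|X-y|/\sigma}$. Write $x=Z^T\delta$ and $\tilde x=Z^T\tilde\delta$. Since $|\Phi(\tilde x)-\Phi(x)|\le|\omega|1\{|X-x|\le|\tilde x-x|\}$,

$$\tilde E|\Phi(\tilde x)-\Phi(x)|\le2|\omega|e^{-(X-x)^2/(2\sigma^2)}\le2e^{1/2}\Psi(x)\le9\tilde E\Psi(\tilde x).$$

The last step uses Jensen's inequality and $\tilde E|\tilde x-x|\le\sigma$.

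Let $F=W\,Z^Tv\,\Phi(x)$, and define

$$\tilde B=|Z^T\tilde v|\{9M\Psi(\tilde x)+\sigma'|\Phi(\tilde x)|\},\qquad \tilde F=\tilde W\,Z^T\tilde v\,\Phi(\tilde x)+\tilde B.$$

By the independence of the draws and $|Z^Tv|\le\tilde E|Z^T\tilde v|$, we have pointwise

$$0\le\tilde E\tilde F-F\le2\tilde E\tilde B.\tag{20}$$

*Step 4: moments.* Since $2K\sigma\le1/2$, the second bound in (19) gives

$$E\{\Psi(y)\mid Z\}\le4\sigma\vartheta S_je^{2K|y|}.$$

Also $|\tilde F|\le9M|Z^T\tilde v|\{|\Phi(\tilde x)|+\Psi(\tilde x)\}\le18M|Z^T\tilde v|$.

Let $t=a_k/\sqrt A$. The sub-Gaussian bounds of Step 2 give

$$\tilde E\big[\{1+(Z^T\tilde v)^2\}e^{18Mt|Z^T\tilde v|+2K|\tilde x|}\big]\le L\{1+(Z^Tv)^2\}e^{18Mt|Z^Tv|+2K|x|}.$$

By (7), $18Mt+2K\rho_j\le1/\kappa$. So the $E_j$-expectation of the right-hand side is at most $L$, by (8). Combining this with (19) yields

$$\tilde EP\tilde B\le L(\sigma+\sigma')\vartheta R_j,\qquad \tilde EP(\tilde F^2e^{t|\tilde F|})\le L\vartheta R_j.\tag{21}$$

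*Step 5: the union bound.* By (6), $\tau(1-\tau)\ge\tau R(\tau)\ge1/n$ on $[\tau_0,\tau_U]$, and $h\ge1/n$. There are thus at most $2n\log n+1\le n^2$ grid points. There are also at most $n^2$ rounded values of $\alpha$. By (5), the number of possible functions $\tilde F$, over all $j$, $k$ and $\Phi$, is at most $6n^6e^{6As\ell}\le e^{7As\ell}$.

For each of them,

$$\log Pe^{t(\tilde F-P\tilde F)}\le P(e^{t\tilde F}-1-t\tilde F)\le t^2P(\tilde F^2e^{t|\tilde F|}).$$

Chernoff's inequality and a union bound show that, with probability at least $1-e^{-As\ell}$, all of them satisfy

$$(P_n-P)\tilde F\le tP(\tilde F^2e^{t|\tilde F|})+\frac{8As\ell}{nt}.$$

Let $\mathcal E$ be this event. Average the last inequality under $\tilde E$ and use (20) and (21):

$$(P_n-P)F\le L\vartheta R_j(t+\sigma+\sigma')+\frac{8\nu_ka_k}{\sqrt A}.$$

By Lemma C.1(a), $\vartheta R_j\le Le^{L(u_k-u_j)}\nu_k$ and $a_j\le e^{(u_k-u_j)/2}a_k$. Since $\sqrt A\ge\gamma^{11}$, this proves the upper bound. Replacing $v$ by $-v$ proves the lower bound. □
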